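# Forward–Backward Bellman–Whitney Envelopes: Sharp Partial Identification under Support Holes without Bellman Closure

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider finite-horizon off-policy evaluation when the target policy leaves the support of the data and its Q-functions are assumed Lipschitz. Saravanan and Salla (2026) obtained the sharp identified interval from a backward envelope recursion, under a rectangular closure condition. We remove that condition. We first give a forward–backward recursion and characterize exactly when pointwise envelopes are feasible for all terminal data. This contains their theorem and covers every deterministic system with a deterministic target policy. For arbitrary kernels, a recursion over signed measures gives the sharp interval, and the earlier recursion is its restriction to nonnegative weights. Finally, we determine the statistical price of dropping closure. For $\beta$-smooth models in dimension $d$, the minimax error of the sharp endpoints is $n^{-(\beta-1)/(d+\beta\max\{d,2\})}$ up to logarithms, whereas $n^{-\beta/(2\beta+d)}$ is attainable under closure. For $\beta=1$, uniformly consistent estimation is impossible.

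## 1. Introduction and Positioning

Logged data do not determine the value of a policy that visits unobserved state–action pairs. A Lipschitz bound on its Q-functions confines the value to an interval. Khan et al. (2024) found this interval for one-step problems. Saravanan and Salla (2026, Theorem 3.2) found it for finite horizons, assuming that the backup of *every* Lipschitz continuation respects the Lipschitz radius of the preceding stage.

This closure condition is much stronger than smoothness of the true Q-functions. It forces the radii to grow geometrically under expanding dynamics. It can also fail for all positive radii when a deterministic policy switches actions. Without it, the backward envelopes remain valid but can be very loose: they may return $[-1,1]$ when the value is point-identified.

This paper determines the identified interval assuming only bounded rewards and the existence of one Lipschitz Q-sequence that fits the data.

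**Contributions.** There are four main results.

1. We replace the metric in the backward recursion by a cost propagated forward from earlier stages. The resulting envelopes are sharp under a *pairwise* condition that is strictly weaker than closure and is necessary in a precise sense. For deterministic systems it always holds, and the costs are shortest-path distances.
2. For arbitrary kernels and policies, a signed recursion gives the exact endpoints.
3. Two stochastic stages encode arbitrary bounded linear programs, so the general problem is as hard as linear programming.
4. We find the minimax exponent for estimating the sharp endpoints without closure.

**Positioning relative to prior work.** The model and the benchmark theorem are due to Saravanan and Salla (2026). The same backward update appears in the Lipschitz value iteration of Tang et al. (2020), which solves a one-sided relaxation for discounted deterministic problems. Lagrangian value bounds for general function classes were developed by Jiang and Huang (2020) and Feng et al. (2021). The duality step in Section 4 is of their type; what we add there is the stagewise transport form and its relation to the envelopes.

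Several of our tools are classical. We use shortest paths for difference constraints (Dechter et al., 1991), the two-point lattice argument (Stone, 1948), and an error bound in the style of Robinson (1975). The statistical proofs use dyadic chaining (Dudley, 1969) and moment matching (Lepski et al., 1999; Cai & Low, 2011). Niles-Weed and Rigollet (2022) used moment matching to bound the difficulty of estimating Wasserstein distances. Our lower bound embeds such a distance in the Lipschitz constraint of an earlier stage.

**Why this problem is structurally different.** Suppose two nearby logged states lead to different futures. Their Q-values must be close, so the values of those futures are constrained, even if they lie in a support hole. Information therefore travels forward in time as well as backward. Closure makes all these forward constraints vacuous.

**Organization.** Section 2 gives the model. Sections 3 and 4 give the two recursions. Section 5 describes the possible identified sets, Section 6 treats estimation, and Section 7 treats action comparisons. Full proofs are in the appendices.

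## 2. Setup and Bellman–Lipschitz Compatibility

For $h\in[H]$, let $(\mathcal S_h,d_h^{\rm S})$ be a compact metric space, and let $\mathcal A$ be finite. Give $\mathcal X_h=\mathcal S_h\times\mathcal A$ the metric
$$d_h((s,a),(s',a'))=d_h^{\rm S}(s,s')+\mathbb I\{a\ne a'\}.$$
Let $\mathcal L_h$ be the set of $L_h$-Lipschitz functions on $\mathcal X_h$. Let $C_h$ be the support of the behavior occupancy $\rho_h^{\rm b}$. Logged trajectories may start from any distribution. The target policy $\pi$ is evaluated at a state $s_1$.

Fix Borel versions on $C_h$ of the mean reward $r_h$ and of the transition kernel. Let $K_h(c)$ be the law of the next state–action pair from $c$ when the next action follows $\pi$. The supported backup is
$$T_hq=r_h+K_hq\quad(h<H),\qquad T_Hq=r_H.$$
We write $\langle\nu,f\rangle=\int f\,d\nu$ and $\nu_1=\delta_{s_1}\otimes\pi_1(\cdot\mid s_1)$. All functions indexed by $H+1$ are zero.

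**Definition 2.1 (Compatible sequence).** The class $\mathfrak C$ consists of the sequences $Q=(Q_h)_{h=1}^H$ with $Q_h\in\mathcal L_h$ and $Q_h=T_hQ_{h+1}$ on $C_h$. The identified set is
$$\mathcal I^\pi=\{\langle\nu_1,Q_1\rangle:Q\in\mathfrak C\}.$$

**Assumption 2.2 (Bounded rewards).** Rewards, and the versions $r_h$, are bounded by $R_{\max}$ in absolute value.

**Assumption 2.3 (Admissibility).** $\mathfrak C\neq\varnothing$.

Every compatible $Q_h$ is bounded by
$$B=\sum_{t=1}^H\big(R_{\max}+L_t\max\{1,\operatorname{diam}\mathcal X_t\}\big).$$
Thus $\mathfrak C$ is convex and, by Arzelà–Ascoli, compact. Hence $\mathcal I^\pi=[\ell,u]$, and the task is to find $\ell$ and $u$.

The backward Bellman–Whitney recursion is
$$
\begin{aligned}
Q_h^+(x)&=\inf_{c\in C_h}\{T_hQ_{h+1}^+(c)+L_hd_h(x,c)\},\\
Q_h^-(x)&=\sup_{c\in C_h}\{T_hQ_{h+1}^-(c)-L_hd_h(x,c)\}.
\end{aligned}\tag{2.1}
$$
*Closure* means that $T_hq$ is $L_h$-Lipschitz on $C_h$ for every $h$ and every $q\in\mathcal L_{h+1}$. Under closure, Saravanan and Salla prove that $Q^-$ and $Q^+$ are the least and greatest elements of $\mathfrak C$. By Kantorovich–Rubinstein duality, closure at a stage $h<H$ is equivalent to
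$$|r_h(c)-r_h(c')|+L_{h+1}W_1(K_h(c),K_h(c'))\le L_hd_h(c,c')\qquad(c,c'\in C_h).$$
We do not assume it.

## 3. Sharp Partial Identification via Forward–Backward Envelopes

The constraints that earlier stages place on stage $h$ are recorded by the *prefix classes*
$$\mathcal F_1=\mathcal L_1,\qquad 
\mathcal F_{h+1}=\{q\in\mathcal L_{h+1}:T_hq=f|_{C_h}\text{ for some }f\in\mathcal F_h\}.$$
Define the *forward cost*
$$D_h(x,y)=\sup_{f\in\mathcal F_h}\{f(x)-f(y)\}.$$
It vanishes on the diagonal, satisfies the triangle inequality, and is at most $L_hd_h$. It may be asymmetric or negative. For any cost $D$, write
$$\operatorname{Lip}(D)=\{f:f(x)-f(y)\le D(x,y)\text{ for all }x,y\}.$$

**Definition 3.1 (Pairwise stage).** Stage $h$ is *pairwise* if $\mathcal F_h=\operatorname{Lip}(D_h)$.

The forward–backward envelopes are
$$
\begin{aligned}
\overline Q_h(x)&=\inf_{c\in C_h}\{T_h\overline Q_{h+1}(c)+D_h(x,c)\},\\
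\underline Q_h(x)&=\sup_{c\in C_h}\{T_h\underline Q_{h+1}(c)-D_h(c,x)\}.
\end{aligned}\tag{3.1}
$$

**Theorem 3.2 (Sharp forward–backward interval).** *Suppose Assumptions 2.2 and 2.3 hold.*

1. *Every $Q\in\mathfrak C$ satisfies $Q_h^-\le\underline Q_h\le Q_h\le\overline Q_h\le Q_h^+$ for all $h$.*
2. *If every stage is pairwise, then $\underline Q,\overline Q\in\mathfrak C$ and*
$$\mathcal I^\pi=\big[\langle\nu_1,\underline Q_1\rangle,\ \langle\nu_1,\overline Q_1\rangle\big].$$
3. *Suppose stage $h$ is not pairwise. Then one can keep the first $h-1$ stages and choose a finite support and rewards for a terminal stage $h$ so that the compatibility class is nonempty but lacks a greatest element or lacks a least element.*

*Proof sketch; full proof in Appendix A.* The McShane–Whitney formulas remain valid for $D_h$. At a pairwise stage they produce members of $\mathcal F_h$, whose backups can be extended at the preceding stage. For the converse, a convex class with extremal extensions from every finite set is shown to be a lattice, and hence pairwise. □

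Under closure, McShane's theorem gives admissibility, $\mathcal F_h=\mathcal L_h$ and $D_h=L_hd_h$. Parts 1 and 2 then reduce to the theorem of Saravanan and Salla. Part 3 shows that no weaker condition on the earlier stages guarantees feasible pointwise envelopes at every truncation horizon and for all terminal data.

**Corollary 3.3 (Deterministic systems need no closure).** *Suppose Assumptions 2.2 and 2.3 hold and, for $h<H$,*
$$K_h(c)=p_h\delta_{\phi_h(c)}+(1-p_h)\sigma_h,$$
*where $p_h\in(0,1]$, $\phi_h$ is any Borel map, and $\sigma_h$ is a fixed law. Then every stage is pairwise, so (3.1) is sharp. Moreover, $D_1=L_1d_1$ and*
$$D_{h+1}(x,y)=\inf_{k\ge1}\ \inf_{x=x_0,\dots,x_k=y}\ \sum_{i=1}^kE_{h+1}(x_{i-1},x_i),$$
*where, with $\inf\varnothing=\infty$,*
$$E_{h+1}(x,y)=\min\Big\{L_{h+1}d_{h+1}(x,y),\ \inf_{\phi_h(c)=x,\ \phi_h(c')=y}\frac{D_h(c,c')-r_h(c)+r_h(c')}{p_h}\Big\}.$$

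Deterministic dynamics with a deterministic target policy give $p_h=1$. With at most $N$ state–action pairs per stage, the two passes take $O(HN^3)$ arithmetic operations.

**Example 3.4 (A threshold policy).** Let $H=2$, $\mathcal S_h=[0,1]$ and $\mathcal A=\{0,1\}$. The behavior policy starts uniformly and always plays $0$. The state does not move, and observed rewards are zero. The target plays $0$ and then $\mathbb I\{s\ge1/2\}$. Take $L_1=1/\varepsilon$, $L_2=1$ and $s_1=1/2+\varepsilon$, where $0<\varepsilon\le1/2$.

Recursion (2.1) returns $[-1,1]$. However, $Q_1(s,0)=Q_2(s,1)\mathbb I\{s\ge1/2\}$ must be continuous, which forces $Q_2(1/2,1)=0$. Hence $\mathcal I^\pi=[-\varepsilon,\varepsilon]$, with endpoints attained by $Q_2(s,1)=\pm(s-1/2)$. By Corollary 3.3, recursion (3.1) returns this interval.

## 4. Dual Characterization for Arbitrary Kernels

When pointwise envelopes are infeasible, a sharp recursion still exists on measures. For a finite signed measure $\zeta$ of total mass zero, let
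$$\|\zeta\|_{\rm KR}=\sup\{\langle\zeta,f\rangle:\operatorname{Lip}(f)\le1\}.$$
For a finite signed measure $\nu$ on $\mathcal X_h$, define
$$\Phi_h(\nu)=\inf_\mu\Big\{L_h\|\nu-\mu\|_{\rm KR}+\langle\mu,r_h\rangle+\Phi_{h+1}(\mu K_h)\Big\}.\tag{4.1}$$
The infimum is over finitely supported *signed* measures on $C_h$ with the same total mass as $\nu$. The last term is absent when $h=H$.

**Theorem 4.1 (Sharp interval without closure).** *Suppose only Assumption 2.2.*

1. *For every $\nu$, $\Phi_1(\nu)=\sup_{Q\in\mathfrak C}\langle\nu,Q_1\rangle$, where $\sup\varnothing=-\infty$. Thus admissibility is equivalent to $\Phi_1(0)=0$, and in that case*
$$\mathcal I^\pi=[-\Phi_1(-\nu_1),\ \Phi_1(\nu_1)].$$
2. *If $\nu$ is a probability measure and (4.1) is restricted to $\mu\ge0$ at every stage, its value is $\langle\nu,Q_h^+\rangle$.*

*Proof sketch; full proof in Appendix B.* By induction, $\Phi_h$ is the support function of the stage-$h$ functions that have a compatible continuation. Compactness reduces each step to a finite-dimensional separation. With nonnegative weights, each point can be transported to its best anchor separately, which gives (2.1). □

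**Remark 4.2 (What the backward envelopes omit).** The entire gap between (2.1) and the sharp bound comes from excluding negative weights. Such weights allow two logged futures to be subtracted, as in Example 3.4.

**Remark 4.3 (Almost-everywhere constraints).** Part 1 also holds if the Bellman equations are imposed only $\rho_h^{\rm b}$-almost everywhere. In that case $\mu$ ranges over signed measures with bounded density with respect to $\rho_h^{\rm b}$. The proof is unchanged.

## 5. Geometry of Identified Sets without Closure

**Theorem 5.1 (Two stages encode linear programming).** *Let $P\subseteq[-1,1]^m$ be a nonempty polytope cut from the cube by $k$ inequalities, and let $p\in\mathbb R^m$ be a probability vector. There is a two-stage instance with $O(m+k)$ states, two actions, a deterministic target policy and $L_1=L_2=1$ such that*
$$\mathcal I^\pi=\{p\cdot v:v\in P\},$$
*while recursion (2.1) returns $[-1,1]$.*

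*Proof sketch; full proof in Appendix C.* The coordinates of $v$ are unobserved second-stage values. Each inequality is the Lipschitz constraint between two first-stage states. □

**Remark 5.2 (Computational consequence).** Any nonzero linear objective becomes a probability vector after scaling and changing the signs of coordinates. Computing sharp endpoints on finite spaces is therefore equivalent to linear programming over bounded polytopes. Taking $P$ to be a point gives a point-identified instance on which (2.1) has width two.

## 6. Endpoint Estimation and Minimax Lower Bounds

Without closure, the endpoints depend on slopes of the backups, so errors must be measured in the norm
$$\|f\|_{\rm BL}=\max\{\|f\|_\infty,\operatorname{Lip}(f)\}.$$
Norms of backups and Bellman residuals are taken on $C_h$. Let $\mathcal B$ be the set of sequences with $Q_h\in\mathcal L_h$ and $\|Q_h\|_\infty\le B$.

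We say that the model has *margin* $\gamma>0$ if some $Q^\circ\in\mathfrak C$ satisfies $\operatorname{Lip}(Q_h^\circ)\le L_h-\gamma$ for all $h$. This holds whenever the chosen radii exceed the true Lipschitz constants by $\gamma$.

**Theorem 6.1 (Deterministic endpoint stability).** *Suppose Assumption 2.2 holds, the model has margin $\gamma$, and $\|K_hq\|_{\rm BL}\le\kappa\|q\|_{\rm BL}$ for all $h<H$ and all $q$. If $Q\in\mathcal B$ and $\max_h\|Q_h-T_hQ_{h+1}\|_{\rm BL}\le\tau$, then*
$$\operatorname{dist}\big(\langle\nu_1,Q_1\rangle,\mathcal I^\pi\big)\le\tau\Big(1+\frac{2B}\gamma\Big)\sum_{j=0}^{H-1}\kappa^j.$$

*Proof sketch; full proof in Appendix D.* Correct the residuals backward in time, then mix with $Q^\circ$ to restore the radii. □

For $\beta\ge1$ and $k=\lceil\beta\rceil-1$, let $\|f\|_{C^\beta}$ be the largest of the sup norms of the partial derivatives of order at most $k$ and the $(\beta-k)$-Hölder constants of those of order $k$. Thus $\beta=1$ means Lipschitz.

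**Definition 6.2 (Smooth trajectory model).** Let $\mathcal S_h=[0,1]^d$ with the $\ell_\infty$ metric. A *design* fixes $H,d,\mathcal A,\pi,s_1$, the radii, the supports, and positive constants $R_{\max},p_0,M,\gamma$. Each slice $\{s:(s,a)\in C_h\}$ is empty or a nondegenerate axis-parallel cube. The class $\mathcal P_\beta$ consists of the models satisfying Assumption 2.2 and the following conditions:

1. $\rho_h^{\rm b}$ has support $C_h$ and density at least $p_0$ there.
2. On each slice, $\|r_h\|_{C^\beta}\le M$ and $\|K_hq\|_{C^\beta}\le M\|q\|_{\rm BL}$ for all $q$.
3. The model has margin $\gamma$.

Given the design and $n$ independent logged trajectories, define
$$\mathcal R_n(\mathcal P)=\inf_{\hat\ell,\hat u}\ \sup_{\mathcal P}\ \mathbb E\big[|\hat\ell-\ell|+|\hat u-u|\big].$$

**Theorem 6.3 (Minimax exponent without closure).** *Let $\beta\ge1$ and*
$$\alpha=\frac{\beta-1}{d+\beta\max\{d,2\}}.$$
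*The following hold for large $n$, with positive constants depending only on $\beta$ and the design.*

1. *For every design, $\mathcal R_n(\mathcal P_\beta)\le Cn^{-\alpha}\log n$. This bound is attained by an interval that contains $\mathcal I^\pi$ with probability at least $1-1/n$.*
2. *For every $H\ge2$ and $d\ge1$, there is a design with $\mathcal R_n(\mathcal P_\beta)\ge cn^{-\alpha}/\log n$. For this design, $\mathcal R_n(\mathcal P_1)\ge c$.*
3. *For every design, the minimax risk over the models in $\mathcal P_\beta$ that satisfy closure is at most $Cn^{-\beta/(2\beta+d)}\sqrt{\log n}$.*

*Proof sketch; full proofs in Appendices D and E.* For the upper bound, we estimate all backups simultaneously in BL norm and apply Theorem 6.1. For the lower bound, we construct a family whose upper endpoint is an explicit affine function of the transport norm of a derivative of the kernel. Moment matching shows that this norm is hard to estimate. □

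**Remark 6.4 (Two statistical costs).** The numerator $\beta-1$ appears because the endpoints depend on derivatives of backups. The factor $\max\{d,2\}$ appears because all Lipschitz continuations matter, whereas under closure only two do. The theorem concerns fixed horizons and known supports. We do not determine the optimal logarithmic factors or the optimal dependence on $H$.

## 7. Certifiable Action Comparisons

Theorem 4.1 applies to signed objectives, so it also gives exact bounds on contrasts.

**Corollary 7.1 (Exact action certificates).** *Suppose Assumptions 2.2 and 2.3 hold. Fix $s\in\mathcal S_1$, $a\in\mathcal A$ and $\eta\ge0$. Then $Q_1(s,a)\ge\max_{a'}Q_1(s,a')-\eta$ for every $Q\in\mathfrak C$ if and only if*
$$\max_{a'}\Phi_1\big(\delta_{(s,a')}-\delta_{(s,a)}\big)\le\eta.$$

*Proof.* Apply Theorem 4.1 to each contrast. □

These certificates compare first actions followed by $\pi$. They make no claim about optimal continuations.

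## Impact Statement

Sharper intervals can prevent useful policies from being rejected because of a loose calculation. Their validity still depends on the chosen metric and radii. Theorem 6.3 also shows that some population-level gains cannot be learned uniformly from data, so applications should use intervals that account for sampling error.

## A. Proof of the Forward–Backward Theorem

### A.1. Prefix Classes and Extensions

Forward induction shows that each $\mathcal F_h$ is convex, is invariant under adding constants, and contains $Q_h$ for every $Q\in\mathfrak C$.

Each $\mathcal F_h$ is also uniformly closed. Indeed, suppose $\mathcal F_h$ is closed and $q_n\in\mathcal F_{h+1}$ converge to $q$. Their witnesses $f_n\in\mathcal F_h$ are uniformly Lipschitz and uniformly bounded. A subsequence converges to a witness for $q$.

The next lemma is the construction of McShane (1934) and Whitney (1934) for an asymmetric cost.

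**Lemma A.1 (Extension).** *Let $D$ be a real-valued cost with zero diagonal that satisfies the triangle inequality. Suppose $g(c)-g(c')\le D(c,c')$ on a nonempty set $C$. Then*
$$\overline g(x)=\inf_{c\in C}\{g(c)+D(x,c)\},\qquad \underline g(x)=\sup_{c\in C}\{g(c)-D(c,x)\}$$
*belong to $\operatorname{Lip}(D)$ and equal $g$ on $C$.*

*Proof.* The triangle inequality gives $g(c)-D(c,x)\le g(c')+D(x,c')$. Hence both functions are finite and $\underline g\le\overline g$. For $x\in C$, choosing $c=x$ gives $\overline g(x)\le g(x)\le\underline g(x)$, so equality holds. Membership in $\operatorname{Lip}(D)$ follows from $D(x,c)\le D(x,y)+D(y,c)$ and $D(c,y)\le D(c,x)+D(x,y)$. □

### A.2. A Converse to the Extension Lemma

**Lemma A.2 (Extremal extensions force pairwise constraints).** *Let $\mathcal F$ be a nonempty, closed, convex set of $L$-Lipschitz functions on a compact metric space, invariant under adding constants. Let $D(x,y)=\sup_{f\in\mathcal F}\{f(x)-f(y)\}$. Suppose that for every nonempty finite $C$ and every $g\in\mathcal F$, the fiber $\{f\in\mathcal F:f|_C=g|_C\}$ has a greatest and a least element. Then $\mathcal F=\operatorname{Lip}(D)$.*

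*Proof.* Fix a nonempty finite set $Y$ and let $F=\mathcal F|_Y$. This set is convex and invariant under adding constants. It is closed by Arzelà–Ascoli, and it inherits the fiber property.

**Step 1: $F$ is a lattice.** Take $p,q\in F$ and put $v=\max\{p,q\}$. Let $w$ maximize $\sum_{y\in Y}w(y)$ over the nonempty compact set $\{w\in F:p\le w\le v\}$. The contact set $C_0=\{w=v\}$ is nonempty, since otherwise a positive constant could be added to $w$.

For nonempty $C\subseteq C_0$, let $w_C\ge w$ be the greatest member of $F$ that agrees with $w$ on $C$. Then $w_{C_0}=w$. Otherwise, a small step from $w$ toward $w_{C_0}$ would stay below $v$ and increase the sum.

Suppose $w(x)<v(x)$ for some $x$. Since $w\ge p$, this means $w(x)<q(x)$. Choose an inclusion-minimal nonempty $C\subseteq C_0$ with $w_C(x)=w(x)$. For each $c\in C$ there is $w^c\in F$ such that
$$w^c\ge w,\qquad w^c=w\text{ on }C\setminus\{c\},\qquad w^c(c)>w(c).$$
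If $C=\{c\}$, take $w^c=w+1$. Otherwise take $w^c=w_{C\setminus\{c\}}$. By minimality it exceeds $w$ at $x$, so it cannot agree with $w$ on all of $C$.

Since $q\le w$ on $C$, the numbers $t_c=(w(c)-q(c))/(w^c(c)-w(c))$ are nonnegative. The convex combination
$$\frac{q+\sum_{c\in C}t_cw^c}{1+\sum_{c\in C}t_c}\in F$$
agrees with $w$ on $C$ and exceeds $w$ at $x$. This contradicts $w_C(x)=w(x)$. Hence $v=w\in F$. The same argument applied to $-F$ shows that $F$ is closed under minima.

**Step 2: two-point interpolation.** Let $f\in\operatorname{Lip}(D)$. By convexity and compactness modulo constants, $p(x)-p(y)$ takes every value in $[-D(y,x),D(x,y)]$ as $p$ ranges over $F$. Thus, for all $x,y\in Y$, some $p_{xy}\in F$ agrees with $f$ at $x$ and $y$. By Step 1,
$$f|_Y=\max_{x\in Y}\min_{y\in Y}p_{xy}\in F.$$
Let $Y$ increase to a countable dense set. Arzelà–Ascoli and closedness give $f\in\mathcal F$. The reverse inclusion follows from the definition of $D$. □

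### A.3. Proof of Theorem 3.2

The cost $D_h$ is bounded and $L_h$-Lipschitz in each argument. Hence (3.1) defines bounded Lipschitz functions.

**Part 1.** Let $Q\in\mathfrak C$ and assume $Q_{h+1}\le\overline Q_{h+1}\le Q_{h+1}^+$. Since $Q_h\in\mathcal F_h$ and $T_h$ is monotone, every $c\in C_h$ satisfies
$$Q_h(x)\le Q_h(c)+D_h(x,c)\le T_h\overline Q_{h+1}(c)+D_h(x,c)\le T_hQ_{h+1}^+(c)+L_hd_h(x,c).$$
Take infima over $c$ and induct backward. The lower bounds are symmetric.

**Part 2.** We show by backward induction that $\overline Q_h\in\mathcal F_h$ and $\overline Q_h=T_h\overline Q_{h+1}$ on $C_h$.

The function $g=T_h\overline Q_{h+1}$ is the restriction of a member of $\mathcal F_h$. For $h=H$ this follows from admissibility. For $h<H$ it follows from $\overline Q_{h+1}\in\mathcal F_{h+1}$. Lemma A.1 now shows that $\overline Q_h$ interpolates $g$ and lies in $\operatorname{Lip}(D_h)=\mathcal F_h$.

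Thus $\overline Q\in\mathfrak C$, and likewise $\underline Q\in\mathfrak C$. Part 1 and convexity give the interval.

**Part 3.** By Lemma A.2, some nonempty fiber $\{f\in\mathcal F_h:f|_C=r\}$ over a finite set $C$ lacks a greatest or a least element. Use $(C,r)$ as the terminal support and reward. By the definition of $\mathcal F_h$, this fiber is exactly the set of terminal components of compatible sequences. A greatest or least sequence would give a greatest or least element of the fiber. □

### A.4. Proof of Corollary 3.3

Stage $1$ is pairwise, with $D_1=L_1d_1$. Suppose stage $h$ is pairwise. By Lemma A.1, $T_hq$ extends to a member of $\mathcal F_h$ exactly when
$$r_h(c)-r_h(c')+p_h\big(q(\phi_h(c))-q(\phi_h(c'))\big)\le D_h(c,c')\qquad(c,c'\in C_h).$$
Therefore $\mathcal F_{h+1}=\operatorname{Lip}(E_{h+1})$. It follows that $D_{h+1}\le E_{h+1}$ and $\operatorname{Lip}(D_{h+1})\subseteq\mathcal F_{h+1}$. So stage $h+1$ is pairwise.

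Let $E^*$ be the stated infimum over paths. The triangle inequality gives $D_{h+1}\le E^*\le E_{h+1}$. Thus $E^*$ is finite and vanishes on the diagonal. Concatenating paths gives $E^*(x,y)\le E_{h+1}(x,x')+E^*(x',y)$, so $E^*(\cdot,y)\in\mathcal F_{h+1}$. Hence $D_{h+1}\ge E^*$. □

## B. Proof of the Signed Recursion

**Part 1.** Put $\mathcal G_{H+1}=\{0\}$ and
$$\mathcal G_h=\{f\in\mathcal L_h:f|_{C_h}=T_hq\text{ for some }q\in\mathcal G_{h+1}\}.$$
These sets are convex and compact, and $\mathcal G_1=\{Q_1:Q\in\mathfrak C\}$. We prove by backward induction that $\Phi_h(\nu)=\sup_{f\in\mathcal G_h}\langle\nu,f\rangle$.

If $\mathcal G_{h+1}$ is empty, both sides are $-\infty$. Otherwise the expression minimized in (4.1) equals
$$\sup_{f\in\mathcal L_h,\ q\in\mathcal G_{h+1}}\big\{\langle\nu,f\rangle+\langle\mu,T_hq-f\rangle\big\}.\tag{B.1}$$
Restricting to pairs with $f|_{C_h}=T_hq$ proves the inequality $\ge$.

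For the reverse inequality, take a real $\theta>\sup_{f\in\mathcal G_h}\langle\nu,f\rangle$. Let $\mathcal M$ be the space of finitely supported signed measures on $C_h$, and fix a probability measure $\mu_0\in\mathcal M$. The set
$$\mathcal K=\{(f,q)\in\mathcal L_h\times\mathcal G_{h+1}:\langle\mu_0,T_hq-f\rangle=0\}$$
is nonempty, convex and compact.

No point of $\mathcal K$ satisfies both $\langle\nu,f\rangle\ge\theta$ and $\langle\mu,T_hq-f\rangle=0$ for all $\mu\in\mathcal M$. These are closed conditions. By compactness, finitely many measures $\mu_1,\dots,\mu_k$ already make them inconsistent.

Consequently, the image of $\mathcal K$ under
$$(f,q)\mapsto(z_0,z)=\Big(\langle\nu,f\rangle-\theta,\ \big(\langle\mu_i,T_hq-f\rangle\big)_{i=1}^k\Big)$$
is a compact convex set disjoint from $[0,\infty)\times\{0\}$. Strict separation gives $a\ge0$ and $\lambda\in\mathbb R^k$ with $\max(az_0+\lambda\cdot z)<0$ on this image. The inequality survives a small increase of $a$, so we may normalize $a=1$.

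Choose $\lambda_0$ so that $\mu=\sum_{i=0}^k\lambda_i\mu_i$ has the same mass as $\nu$. The expression in braces in (B.1) is then below $\theta$ on $\mathcal K$. It is unchanged when a constant is added to $f$, so it is below $\theta$ on all of $\mathcal L_h\times\mathcal G_{h+1}$. Thus $\Phi_h(\nu)\le\theta$, as required.

**Part 2.** Assume the claim at stage $h+1$, and put $g=T_hQ_{h+1}^+$. For a probability measure $\mu$, the restricted objective is
$$L_h\|\nu-\mu\|_{\rm KR}+\langle\mu,g\rangle.$$
This is at least $\langle\nu,Q_h^+\rangle$, because $Q_h^+\in\mathcal L_h$ and $Q_h^+\le g$ on $C_h$.

Conversely, partition $\mathcal X_h$ into finitely many nonempty Borel sets $F_i$ of diameter at most $\varepsilon$. Choose $x_i\in F_i$ and an anchor $c_i$ that is $\varepsilon$-optimal for $Q_h^+(x_i)$ in (2.1). For $\mu=\sum_i\nu(F_i)\delta_{c_i}$, the objective is at most $\langle\nu,Q_h^+\rangle+(1+2L_h)\varepsilon$. Let $\varepsilon\downarrow0$. □

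## C. Proof of the Linear-Programming Representation

Write the inequalities as $g_i\cdot v\le z_i$. After scaling and discarding redundant inequalities, we may assume $\|g_i\|_1=1$ and $|z_i|\le1$. Let $g_i^\pm$ be the positive and negative parts of $g_i$. The behavior policy starts uniformly and always plays $0$.

The second-stage states are $y_0,\dots,y_m$, at mutual distance $2$, with observed reward zero. The target plays $0$ at $y_0$ and $1$ elsewhere. The second-stage constraints say that $y_0$ has value zero and that the values $v_j=Q_2(y_j,1)$, $j\ge1$, range freely over $[-1,1]$.

The first-stage states are $s_1$, $x_0$, and one pair $x_i^\pm$ for each inequality. The two states in a pair are at distance $1$. All other distances between distinct states are $4$. The target plays $0$. The observed dynamics are as follows:

- From $s_1$, the next state is $y_j$ with probability $p_j$.
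- From $x_i^\pm$, it is $y_j$ with probability $g_{ij}^\pm$, and $y_0$ with the remaining probability.
- From $x_0$, it is uniform, so that every second-stage state is logged.

The reward is $1-z_i$ at $x_i^+$ and zero elsewhere.

All first-stage backups lie in $[-1,3]$, so only the constraints within pairs can bind. These read $|1-z_i+g_i\cdot v|\le1$. The lower inequality is automatic, and the upper one is $g_i\cdot v\le z_i$. Hence the feasible vectors are exactly $P$, and the value at $s_1$ is $p\cdot v$.

In (2.1), $Q_2^\pm(y_j,1)=\pm1$, so the backups at $s_1$ are $\pm1$. Anchors at distance $4$ do not improve these bounds. □

## D. Stability and Endpoint Estimation

### D.1. Proof of Theorem 6.1

A function on $C_h$ extends to $\mathcal X_h$ with the same BL norm, by McShane extension followed by truncation. Set $e_{H+1}=0$, and let $e_h$ be such an extension of $T_h(Q_{h+1}+e_{h+1})-Q_h$. Then $\|e_h\|_{\rm BL}\le\tau+\kappa\|e_{h+1}\|_{\rm BL}$, so
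$$\|e_h\|_{\rm BL}\le\epsilon:=\tau\sum_{j=0}^{H-1}\kappa^j.$$
The sequence $Q+e$ satisfies the Bellman equations, with Lipschitz constants at most $L_h+\epsilon$. For $\lambda=\epsilon/(\epsilon+\gamma)$, it follows that
$$(1-\lambda)(Q+e)+\lambda Q^\circ\in\mathfrak C.$$
This sequence is within $\epsilon+2B\lambda\le\epsilon(1+2B/\gamma)$ of $Q$ in sup norm. □

### D.2. A Regression Estimator

From now on, $c$ and $C$ denote positive constants depending only on $\beta$ and the design.

Let $k=\lceil\beta\rceil-1$. Choose nodes in $(0,1)^d$ at which interpolation by polynomials of degree at most $k$ is uniquely solvable. Around them fix small disjoint cubes, called *patches*. By continuity, if the patches are small enough, the interpolation matrix has a uniformly bounded inverse when each node evaluation is replaced by an average under any probability measure on its patch.

For a small bandwidth $b$, divide each slice of $C_h$ into congruent cubic cells with side in $[b/2,b]$. Rescale the patches into each cell. Given observations $(X_i,Y_i)$, let $\hat P_E$ be the polynomial of degree at most $k$ whose average over the sample points in each patch of the cell $E$ equals the average response there.

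On each slice, let $(\eta_E)$ be the partition of unity obtained by normalizing the functions $(1-\operatorname{dist}(\cdot,E)/\operatorname{side}(E))_+$. These weights are $C/b$-Lipschitz and have bounded overlap. Set $\hat f=\sum_E\eta_E\hat P_E$.

**Lemma D.1 (Regression error).** *Suppose $\|f\|_{C^\beta}\le C$ on each slice, every patch contains a sample point, and every patch average of $Y_i-f(X_i)$ is at most $\xi$ in absolute value. Then*
$$\|\hat f-f\|_\infty\le C(\xi+b^\beta),\qquad \|\hat f-f\|_{\rm BL}\le C(\xi+b^\beta)/b.$$

*Proof.* Let $P_E$ be the degree-$k$ Taylor polynomial of $f$ at the center of $E$. On the support of $\eta_E$, the remainder $f-P_E$ has size at most $Cb^\beta$ and Lipschitz constant at most $Cb^{\beta-1}$.

The patch averages of $\hat P_E-P_E$ are therefore at most $\xi+Cb^\beta$ in absolute value. In coordinates rescaled to $E$, its coefficients are at most $C(\xi+b^\beta)$. Thus $\hat P_E-f$ satisfies both claimed bounds on the support of $\eta_E$.

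Now use $\hat f-f=\sum_E\eta_E(\hat P_E-f)$, the product rule and convexity of the slice. Points in different slices are at distance at least one, so the sup-norm bound controls their difference quotients. □

Define $\hat T_hq$ by applying this estimator to the responses
$$R_h+\sum_a\pi_{h+1}(a\mid S_{h+1})\,q(S_{h+1},a),$$
with the sum omitted at $h=H$. Their regression function is $T_hq$. If $\|q\|_{\rm BL}\le B$, its $C^\beta$ norm is at most $M(1+B)$.

Each patch has probability at least $cb^d$. By Chernoff's bound, all patches contain at least $m=cnb^d/2$ points, except with probability $Cb^{-d}e^{-m/4}$. For both bandwidths used below, $m$ grows as a positive power of $n$.

### D.3. Proof of Theorem 6.3, Part 1

Put $\bar d=\max\{d,2\}$. Fix $h<H$, condition on the stage-$h$ sample points, and consider a patch with $m'\ge m$ points. Write $S_i'$ for their next states and set
$$\zeta=\frac1{m'}\sum_i\big(\delta_{S_i'}\otimes\pi_{h+1}(\cdot\mid S_i')-K_h(X_i)\big).$$
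The summands are independent centered random probability measures.

Let $\mathcal D_j$ partition $\mathcal X_{h+1}$ into products of a single action and a dyadic cube of side $2^{-j}$. Then $\sum_{F\in\mathcal D_j}\operatorname{Var}\zeta(F)\le1/m$. By Cauchy–Schwarz,
$$\mathbb E\sum_{F\in\mathcal D_j}|\zeta(F)|\le\sqrt{|\mathcal A|2^{jd}/m}.$$
Approximate $q$ by its values at the cube centers, and telescope over the levels $0,\dots,J$. With $2^J\asymp m^{1/\bar d}$, this gives
$$\mathbb E\sup_{\|q\|_{\rm BL}\le1}|\langle\zeta,q\rangle|\le2^{1-J}+\sum_{j=0}^J2^{-j}\sqrt{|\mathcal A|2^{jd}/m}\le Cm^{-1/\bar d}\log n.$$

Changing one observation changes the supremum by at most $2/m'$. Apply the bounded-differences inequality to it, and Hoeffding's inequality to the rewards. Take a union bound over stages and the $O(n)$ patches. With probability at least $1-1/n$, Lemma D.1 then applies with $\xi=Cm^{-1/\bar d}\log n$, simultaneously for all $h$ and all $\|q\|_{\rm BL}\le B$.

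Choose $b=n^{-1/(d+\beta\bar d)}$, so that $m^{-1/\bar d}\asymp b^\beta$. On this event,
$$\max_h\sup_{\|q\|_{\rm BL}\le B}\|\hat T_hq-T_hq\|_{\rm BL}\le\tau:=Cn^{-\alpha}\log n.\tag{D.1}$$

Let $\hat\ell$ and $\hat u$ be the minimum and maximum of $\langle\nu_1,Q_1\rangle$ over the compact set
$$\hat{\mathfrak C}=\Big\{Q\in\mathcal B:\max_h\|Q_h-\hat T_hQ_{h+1}\|_{\rm BL}\le\tau\Big\}.$$
If a patch has no sample point or $\hat{\mathfrak C}$ is empty, return $[-B,B]$.

Under (D.1), $\mathfrak C\subseteq\hat{\mathfrak C}$, which proves coverage. Moreover, every member of $\hat{\mathfrak C}$ has true residuals of BL norm at most $2\tau$. Definition 6.2 gives the hypotheses of Theorem 6.1 with $\kappa=\bar dM$. Hence both endpoint errors are at most $C\tau$. The complementary event contributes at most $4B/n$ to the risk. □

### D.4. Proof of Theorem 6.3, Part 3

Under closure the endpoints come from (2.1), and $\|Q_h^\pm\|_\infty\le B$. Split the trajectories into $H$ groups of size $\lfloor n/H\rfloor$. Run (2.1) with $\hat T_h$ computed from group $h$, truncating each envelope to $[-B,B]$.

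The estimates $\hat Q_{h+1}^\pm$ have BL norm at most $B$ and are independent of group $h$. Conditional on them, Hoeffding's inequality gives $\xi=C\sqrt{\log n/m}$ in Lemma D.1, with total failure probability at most $1/n$.

The envelope maps, truncation and $T_h$ are nonexpansive in sup norm. Therefore
$$\|\hat Q_h^\pm-Q_h^\pm\|_\infty\le C(\xi+b^\beta)+\|\hat Q_{h+1}^\pm-Q_{h+1}^\pm\|_\infty.$$
Take $b=n^{-1/(2\beta+d)}$ and sum over $h$. The failure event is handled as in Section D.3. □

## E. Minimax Lower Bound

We prove Theorem 6.3, part 2. Superscripts in parentheses denote coordinates.

### E.1. The Design and the Family

Take $\mathcal A=\{0,1\}$, $C_h=[0,1]^d\times\{0\}$ and $s_1=0$. Set
$$L_1=\tfrac14,\quad L_h=1\ (h\ge2),\quad R_{\max}=1,\quad p_0=\tfrac14,\quad M=2,\quad\gamma=\tfrac18.$$
The target plays $1$ at stage $2$ on $U=\{y\in[0,1]^d:y^{(1)}\le1/2\}$. It plays $0$ in all other cases.

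Fix a nonzero smooth function $\Psi:\mathbb R^d\to[0,1/8]$ that is compactly supported in $(-1/2,1/2)^d$ and even in its first coordinate. Let $\Gamma=\max\|\nabla\Psi\|_1$. For $b\le1$, put $\psi(s)=\Psi((s-s_*)/b)$, where $s_*$ is the center of the unit cube. Then $\psi(0)=0$ and $\|\psi\|_{C^\beta}\le Cb^{-\beta}$.

Let $\varepsilon\le1/8$ be a small constant. Choose $\delta\in[\varepsilon b^\beta/2,\varepsilon b^\beta]$ such that $1/(8\delta)$ is an integer, and put $\lambda=2^{-d-1}\delta$. Tile $U$ with $N=\frac12(4\delta)^{-d}$ cubes of side $4\delta$ and centers $y_j$. Writing $z=(y-y_j)/\delta$, define
$$
\begin{aligned}
\chi_j(y)&=\operatorname{sign}(z^{(1)})\,\mathbb I\{\|z\|_\infty\le1\},\\
\varphi_j(y)&=\delta\operatorname{sign}(z^{(1)})\min\{|z^{(1)}|,(2-\|z\|_\infty)_+\}.
\end{aligned}
$$
Both functions integrate to zero. The function $\varphi_j$ is $1$-Lipschitz, is bounded by $\delta$, and vanishes outside the interior of tile $j$. Hence every combination of the $\varphi_j$ with coefficients in $[-1,1]$ is $1$-Lipschitz.

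The positive part of $\chi_j$ is a translate of its negative part by distance $\delta$. Thus every $1$-Lipschitz $v$ satisfies
$$2\Big|\int\chi_jv\Big|\le2^d\delta^{d+1}=\frac\lambda N,\qquad\text{while}\qquad 2\int\chi_j\varphi_j=\frac\lambda N.\tag{E.1}$$

The models are indexed by $\omega\in\{0,1\}$ and $\theta\in[-1,1]^N$. The behavior policy always plays $0$, and $S_1$ is uniform. Given $S_1=s$, the reward $R_1\in\{-1,1\}$ has mean $\omega\lambda\psi(s)$. Independently of the reward, $S_2$ has density
$$
p_\theta(y\mid s)=\begin{cases}2w(s)+2\psi(s)\sum_j\theta_j\chi_j(y),&y\in U,\\[2pt]2(1-w(s)),&y\notin U,\end{cases}
\qquad w(s)=\frac14+\frac{s^{(1)}}2.
$$
All later rewards are zero, and all later states are independent and uniform.

### E.2. Membership and the Exact Endpoint

**Lemma E.1.** *For sufficiently small $\varepsilon$, independent of $b$, all these models lie in $\mathcal P_\beta$. With $\bar\theta=N^{-1}\sum_j|\theta_j|$, the upper endpoint is*
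$$u=\frac18-\omega\,\frac{\Gamma\lambda}{2b}\,(1-\bar\theta).\tag{E.2}$$

*Proof.* The density $p_\theta$ integrates to one and lies in $[1/4,2]$, so the density condition holds.

Put $Z(v)=2\sum_j\theta_j\int\chi_jv$. By (E.1), $|Z(v)|\le\lambda\bar\theta$ for $1$-Lipschitz $v$. If $\|q\|_{\rm BL}\le1$, then
$$K_1q=t_1w+t_2(1-w)+Z(q(\cdot,1))\,\psi$$
for some $|t_1|,|t_2|\le1$. Hence $\|K_1q\|_{C^\beta}\le1+C\varepsilon$, and similarly $\|r_1\|_{C^\beta}\le C\varepsilon$. Later backups are constant. Choose $\varepsilon$ so that $C\varepsilon\le1$ and $\Gamma\varepsilon\le1/8$. The smoothness condition then holds. Since $\beta\ge1$, we also have $\Gamma\lambda/b\le1/8$.

In a compatible sequence, $Q_h(\cdot,0)=0$ for $h\ge2$. The constraints at stages $h\ge2$ allow $v=Q_2(\cdot,1)$ to be any $1$-Lipschitz function with $|v|\le1$. Writing $t=2\int_Uv$, we obtain
$$Q_1(s,0)=t\,w(s)+(\omega\lambda+Z(v))\,\psi(s).$$
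The target value is $t/4$.

The Lipschitz constant of this function is the maximum $\ell_1$ norm of its gradient. Reflecting the first coordinate about $s_*$ reverses $\partial_1\psi$ and preserves the other partial derivatives. The first-stage constraint is therefore exactly
$$\frac{|t|}2+\frac\Gamma b\,|\omega\lambda+Z(v)|\le\frac14.\tag{E.3}$$
For $v=0$ the left side is at most $1/8$. Taking $Q_h=0$ for $h\ge2$ and $Q_1(\cdot,1)=Q_1(\cdot,0)$ verifies the margin condition.

Finally, $|\omega\lambda+Z(v)|\ge\omega\lambda(1-\bar\theta)$. Thus (E.3) implies
$$t\le t_*:=\frac12-\frac{2\omega\Gamma\lambda}b(1-\bar\theta),\qquad t_*\in[\tfrac14,\tfrac12].$$
The function $v=t_*-\omega\sum_j\operatorname{sign}(\theta_j)\varphi_j$ is $1$-Lipschitz and bounded by one. It has $t=t_*$ and $Z(v)=-\omega\lambda\bar\theta$, so it satisfies (E.3). Hence $u=t_*/4$. □

### E.3. The Cases $d\le2$ and $\beta=1$

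Take $\theta=0$ and $b=n^{-1/(2\beta+d)}$, and compare $\omega=1$ with $\omega=0$. Only the first reward changes.

The Kullback–Leibler divergence of a random sign with mean $a$ from a fair sign is at most $a^2$. The divergence between the two samples is therefore at most $n\lambda^2b^d\le\varepsilon^2$. By Pinsker's inequality, their total variation distance is below $1/2$.

By (E.2), the endpoints differ by $\Gamma\lambda/(2b)\ge cb^{\beta-1}$. Thresholding any estimator at their midpoint gives a test whose two error probabilities sum to at least $1/2$. Thus, in every dimension,
$$\mathcal R_n(\mathcal P_\beta)\ge c\,n^{-(\beta-1)/(2\beta+d)}.$$
This proves the claim for $d\le2$ and the constant lower bound for $\beta=1$.

### E.4. The Case $d\ge3$

We use Lemma 1 of Cai and Low (2011), together with Bernstein's estimate quoted there. For every even $k\ge2$, there are probability measures $\Pi_0,\Pi_1$ on $[-1,1]$ whose moments agree through order $k$ and that satisfy
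$$\int|t|\,d\Pi_1-\int|t|\,d\Pi_0\ge c/k.$$

Take $\omega=1$, $b=n^{-1/(d+\beta d)}$ and $k=2\lceil\log N\rceil$. Then $nb^d=b^{-\beta d}\le N$ and $k\asymp\log n$. Consider the two priors $\theta\sim\Pi_i^{\otimes N}$.

**Step 1: the mixtures are close.** Say that a trajectory *hits* tile $j$ if $\psi(S_1)\ne0$ and $S_2$ lies in that tile. For every $\theta$, this has probability at most $b^d/N$. The probability that some tile receives more than $k$ hits is therefore at most
$$N\binom n{k+1}\Big(\frac{b^d}N\Big)^{k+1}\le\frac N{(k+1)!}=o(1).$$
On the complementary set of samples, the likelihood is a factor free of $\theta$ times a product over $j$ of polynomials in $\theta_j$, each of degree at most $k$. The two mixture densities agree on that set. Their total variation distance is thus $o(1)$.

**Step 2: the endpoints are separated.** By (E.2), the two prior means of $u$ differ by some $\Delta\ge c\lambda/(bk)$. Under either prior, $\operatorname{Var}\bar\theta\le1/N$. By Chebyshev's inequality, $u$ lies within $\Delta/4$ of its prior mean except with probability $Ck^2/N=o(1)$.

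**Step 3: reduction to testing.** Threshold any estimator $\hat u$ at the midpoint of the two prior means. By Step 1, the resulting test errs with probability at least $1/2-o(1)$ under one of the priors. By Step 2, $|\hat u-u|\ge\Delta/4$ with probability at least $1/2-o(1)$ under that prior. Hence
$$\mathcal R_n(\mathcal P_\beta)\ge c\Delta\ge\frac{c\,b^{\beta-1}}{\log n}=\frac{c\,n^{-\alpha}}{\log n}.\qquad\square$$
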